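# A randomised algorithm for convex max-min fairness with a linear expected number of elementary sub-problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Tomaszewski's algorithm finds the max-min fair solution for $m$ concave outcome functions on a convex set by solving $O(m^2)$ elementary sub-problems. Each of them raises a group of outcomes by a common amount, subject to lower bounds. A randomised algorithm is given that always finds the exact solution and solves at most $16m$ sub-problems in expectation. They differ from Tomaszewski's only in their right-hand sides, and no dual variables are used. It is assumed that feasible sub-problems attain their optima and are solved exactly.

Matching lower bounds are proved for algorithms that know only $m$ and the answers of the solver. The deterministic complexity is $(1+o(1))\,m\log_2 m$ elementary sub-problems, so randomisation is necessary for a linear bound. Moreover, $m$ consecutive rounds are needed in the worst case even if arbitrary upper semicontinuous functions of the outcomes can be maximised.

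## 1. INTRODUCTION

When a network cannot carry all the offered traffic, its designer has to choose how much of each stream to serve. The max-min fairness (MMF) rule, also called leximin, serves the worst-off stream as well as possible, then the second worst, and so on. If every stream has one fixed path, it is enough to raise all flows together and to freeze those that meet a saturated link [2]. If the routes are optimised as well, it is no longer evident which streams are *blocking*, that is, unable to rise above the current level.

Tomaszewski [1] treats this question for any convex solution space and $m$ concave outcome functions. His algorithm computes the highest common level of the unassigned outcomes and then tests them one at a time. Both steps are *elementary*: they add only one variable and $m$ bounds on the outcomes to the original model. However, the tests are repeated at every level, and about $m^2/2$ sub-problems may be needed. Related schemes are described in References [3–5].

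The count can be reduced to $m$ if more is asked of the solver, namely dual variables [3, 4, 6] or the solution of larger programmes that sort the outcomes [3, 7]. For elementary sub-problems without dual information, the quadratic bound appears to be the best one published.

Three questions arise. Do linearly many elementary sub-problems suffice? Can they be chosen deterministically? Could more elaborate sub-problems bring the count below $m$? The table gives the answers. The upper bounds assume convexity, attained optima and an exact solver. The lower bounds are worst-case bounds for always-correct algorithms that know only $m$ and the solver's answers.

| Sub-problems and algorithm | Upper bound | Lower bound |
|---|---|---|
| Elementary, randomised (expected number) | $16m$ (Proposition 5) | $m$ (Proposition 8) |
| Elementary, deterministic | $m\lceil\log_2 m\rceil+1$ (Proposition 6) | $m\log_2 m-m\log_2\log_2 m-O(m)$ (Proposition 7) |
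| Any upper semicontinuous objective | $m$ (known [3, 7]) | $m$ (Proposition 8) |

The main result is Proposition 5. With Proposition 8, it shows that elementary sub-problems come within a constant factor of what arbitrary single-objective sub-problems on the outcomes can achieve.

## 2. PROBLEM AND ALGORITHM

Let $I=\{1,\dots,m\}$, let $X$ be the solution space, and let $f:X\to\mathbb R^m$ give the outcomes. For $y\in\mathbb R^m$, let $\langle y\rangle$ be $y$ sorted in non-decreasing order. A vector of a set $Z\subseteq\mathbb R^m$ is *max-min fair in $Z$* if its sorted version is lexicographically maximal. The problem is to find $x\in X$ such that $f(x)$ is max-min fair in $f(X)$.

Write $1_S$ for the indicator vector of $S\subseteq I$, and $1_j$ for $1_{\{j\}}$. For non-empty $S\subseteq I$ and $l\in\mathbb R^m$, the elementary sub-problem is as follows.

**Problem $E(S,l)$:**

$$
\begin{aligned}
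\text{maximise}\quad&\gamma\\
\text{subject to}\quad&f_j(x)\ge l_j+\gamma && j\in S\\
&f_j(x)\ge l_j && j\in I\setminus S\\
&x\in X,\ \gamma\in\mathbb R .
\end{aligned}
$$

The level problem of Reference [1] is the case in which $l$ is constant on $S$, and its test problem is the case $|S|=1$. The assigned outcomes are held here by lower bounds rather than equations. The algorithms are analysed under the following assumption.

**Assumption A.** The set $X$ is non-empty and convex, every $f_j$ is concave, and every feasible elementary sub-problem has an optimal solution.

The last condition holds if $X$ is compact and $f$ is continuous. It also holds for linear models whose outcomes are bounded above. Put

$$Y=\{y\in\mathbb R^m:\ y\le f(x)\text{ for some }x\in X\}.$$

This set is convex. It is also *down-closed*: $y'\le y\in Y$ implies $y'\in Y$. The optimal value of $E(S,l)$ is

$$\operatorname{val}(S,l)=\max\{\gamma:\ l+\gamma1_S\in Y\}.$$

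For a given $b\in Y$, put $\delta_j=\operatorname{val}(\{j\},b)\ge0$. Index $j$ is *blocking at $b$* if $\delta_j=0$.

Three ways of avoiding the individual tests are known. The first reads a blocking index from the dual solution of the level problem [1, 3, 4, 6]. This settles the linear case when the solver reports dual variables. Under Assumption A, however, optimal multipliers need not exist. For $X=[-1,1]$ and $f(x)=(-x^2,\,1+x)$, the second level problem maximises $1+x$ subject to $-x^2\ge0$ and has none.

The second way maximises the sum of the $k$ smallest outcomes for $k=1,\dots,m$ [3, 7]. It needs no convexity and tolerates approximate solvers [8]. Its standard formulation has $\Theta(m^2)$ auxiliary variables and constraints, a cost that has motivated recent approximate variants [9].

The third way solves a single programme with a steeply weighted objective [10, 11]. The required steepness depends on the instance, and in general only an approximation is obtained.

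The algorithm proposed here keeps the outer scheme of Reference [1] and changes the choice of indices to be tested. At each level it first finds, by sampling, a threshold $\eta>0$ such that few non-blocking indices have $\delta_j<\eta$. It then repeatedly uses three perturbed sub-problems to locate an index with $\delta_j<\eta$. This index is tested exactly, so chance affects only the running time.

In the pseudocode, $R$ is the set of unassigned indices, $C\subseteq R$ contains those not yet tested at the current level, and $b$ holds the current outcome values.

**Algorithm 1: Randomised max-min fair optimisation.**

*Step 0:* Put $R:=I$ and $b:=\operatorname{val}(I,0)\,1_I$.

*Step 1:* For $k=1,2,\dots$ draw a set $S\subseteq R$ by including each index independently with probability $1/(k+1)$; if $k=m$, take $S=\emptyset$ instead. End the loop at the first $S$ that is empty or has $\operatorname{val}(S,b)>0$. Put $\eta:=1$ in the former case and $\eta:=\operatorname{val}(S,b)$ in the latter. Put $C:=R$.

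*Step 2:* Put $j:=\mathrm{Probe}(C,b,\eta)$ and remove $j$ from $C$. Solve $E(\{j\},b)$. If its value is positive, repeat Step 2.

*Step 3:* Remove $j$ from $R$. If $R=\emptyset$, stop and return the optimal $x$ of the last sub-problem. Otherwise compute $t:=\operatorname{val}(R,b)$. If $t=0$, go to Step 2. If $t>0$, put $b:=b+t1_R$ and go to Step 1.

**Procedure $\mathrm{Probe}(C,b,\eta)$: Selects an index to be tested.**

*Step a:* Number the elements of $C$ as $1,\dots,r$. For $v\in\mathbb R^r$, extended by zeros outside $C$, write $\varphi(v)=\operatorname{val}(C,b-v)$. Put

$$\kappa=4r^2,\qquad U=\lceil64\ln(64r)\rceil,\qquad W=\kappa^U,\qquad N=512\,r^4W^2,\qquad h=\frac{\eta}{rWN}.$$

*Step b:* Draw independent non-negative integers $G_1,\dots,G_r$ with $\Pr(G_i\ge t)=(63/64)^t$ for $t=0,1,\dots$. Put $p_i=\kappa^{\min(G_i,U)}$ and $q_i=i\,p_i$. Independently, draw $v$ uniformly from $\{0,h,\dots,(N-1)h\}^r$.

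*Step c:* Solve three sub-problems to obtain

$$\Delta_p=\varphi(v+hp)-\varphi(v),\qquad \Delta_q=\varphi(v+hq)-\varphi(v).$$

Return an element of $\{1,\dots,r\}$ nearest to $\Delta_q/\Delta_p$.

The procedure draws on two known ideas. A concave function is almost linear near a random point; Lee, Sidford and Vempala [12], following Bubeck and Eldan, use this to estimate a whole gradient coordinate by coordinate. Random scaling makes one coordinate of a vector dominant, so that its index can be read from a few linear measurements; this is the principle of the isolation lemma [13] and of sampling from linear sketches [14]. The geometric distribution is used much as in Reference [15]. These ideas locate only an *almost* blocking index. Step 1 supplies the scale at which this is enough, without any knowledge of the gaps between levels.

For comparison, a deterministic algorithm is obtained from the halving method of group testing [16].

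**Algorithm 2: Deterministic max-min fair optimisation.**

*Step 0:* Put $R:=I$ and $b:=0$.

*Step 1:* Solve $E(R,b)$ and put $b:=b+\operatorname{val}(R,b)1_R$. If $|R|=1$, stop and return the optimal $x$ just found.

*Step 2:* Put $S:=R$. While $|S|>1$, split $S$ into two parts $S'$ and $S''$ whose sizes differ by at most one, and keep $S'$ if $\operatorname{val}(S',b)=0$ and $S''$ otherwise. Remove the remaining index from $R$ and go to Step 1.

## 3. PROOF AND COMPLEXITY

Assumption A is in force throughout this section. The first two assertions are the standard facts behind Reference [1], stated in the form needed below.

**Proposition 1:** *Let $b\in Y$ and $\emptyset\ne S\subseteq I$. Then $0\le\operatorname{val}(S,b)\le\min_{j\in S}\delta_j$, and $\operatorname{val}(S,b)=0$ if and only if $S$ contains an index blocking at $b$.*

*Proof.* The inequalities hold because $b\in Y$ and $Y$ is down-closed. If $\delta_j>0$ for all $j\in S$, the average of the points $b+\delta_j1_j$, $j\in S$, lies in $Y$. Hence $\operatorname{val}(S,b)\ge\min_{j\in S}\delta_j/|S|>0$. ∎

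**Proposition 2:** *Let $b\in Z\subseteq\mathbb R^m$. Let $D=(i_1,\dots,i_k)$ be a sequence of distinct indices with $b_{i_1}\le\dots\le b_{i_k}$ and $b_{i_k}\le b_j$ for $j\notin D$. Suppose that for no $t\le k$ is there a vector $y\in Z$ with*

$$y_{i_u}=b_{i_u}\ \ (u<t),\qquad y_{i_t}>b_{i_t},\qquad y_j\ge b_{i_t}\ \ \text{for all other }j.\tag{3.1}$$

*Then every $y\in Z$ with $\langle y\rangle\ge_{\rm lex}\langle b\rangle$ agrees with $b$ on $D$.*

*Proof.* The comparison of two sorted vectors is decided by the smallest number that occurs in them with different multiplicities. It is therefore unchanged when a common entry is deleted from both.

Suppose inductively that $y$ and $b$ agree on $i_1,\dots,i_{t-1}$, and delete these entries. The smallest remaining entry of $b$ is $b_{i_t}$, so all remaining entries of $y$ are at least $b_{i_t}$. Since (3.1) is excluded, $y_{i_t}=b_{i_t}$. ∎

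The next assertion describes what the probe achieves.

**Proposition 3:** *Let $b\in Y$, $\operatorname{val}(C,b)=0$ and $\eta>0$. Then $\mathrm{Probe}(C,b,\eta)$ is well defined, and with probability at least $15/16$ it returns an index $j$ with $\delta_j<\eta$.*

*Proof.* Problem $E(C,b-v)$ is feasible with $\gamma=\min_{i\in C} v_i$, so $\varphi$ is finite on $\mathbb R^r$. It is concave and non-decreasing, because $Y$ is convex and down-closed. Also $\varphi(0)=0$ and $\varphi(v+t1_C)=\varphi(v)+t$. It follows that

$$\min_i w_i\le\varphi(u+w)-\varphi(u)\le\max_i w_i\qquad(u,w\in\mathbb R^r).\tag{3.2}$$

In particular $\Delta_p\ge h>0$, so the procedure is well defined.

A finite concave function on $\mathbb R^r$ has a supergradient at every point. For each grid point $v$, fix one and call it $\lambda=\lambda(v)$. Thus

$$\varphi(u)\le\varphi(v)+\lambda\cdot(u-v)\qquad(u\in\mathbb R^r).\tag{3.3}$$

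Taking $u=v+1_i$ and $u=v\pm1_C$ gives $\lambda\ge0$ and $\sum_i\lambda_i=1$. The vector $\lambda$ is independent of $G_1,\dots,G_r$.

*One index dominates.* Condition on $v$. For the indices with $\lambda_i>0$, put $z_i=G_i+\log_\kappa\lambda_i$. Let $M_i$ be the largest of the other $z$-values, or $-\infty$ if there are none. For every $a\in[-\infty,\infty)$,

$$\Pr(G_i\ge a+1)\ge\tfrac{63}{64}\Pr(G_i\ge a).$$

Since $M_i$ is independent of $G_i$, this gives

$$\sum_i\Pr(z_i\ge M_i+1)\ge\tfrac{63}{64}\sum_i\Pr(z_i\ge M_i)\ge\tfrac{63}{64}.$$

The events on the left are disjoint. Moreover, some $G_i$ exceeds $U$ with probability at most $re^{-U/64}\le1/64$. So, except with probability at most $1/32$, there is an index $j$ with

$$\lambda_jp_j\ge\kappa\,\lambda_ip_i\qquad\text{for all }i\ne j.\tag{3.4}$$

*The differences are almost linear.* Now condition on $p$ instead, and let $w$ be $p$ or $q$. The entries of $w$ are integers between $1$ and $rW$. By (3.2), the function $\psi(u)=\varphi(u+hw)-\varphi(u)$ takes values in $[0,hrW]$. Applying (3.3) at $u=v\pm hw$ gives

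$$\Delta_w=\psi(v)\le h\,\lambda\cdot w\le\psi(v-hw).$$

The error $\rho_w=h\,\lambda\cdot w-\Delta_w$ therefore lies between $0$ and $\psi(v-hw)-\psi(v)$. The distributions of $v$ and $v-hw$ have total variation distance at most $\sum_iw_i/N\le r^2W/N$. Hence

$$\mathbb E\,\rho_w\le hrW\cdot\frac{r^2W}{N}=\frac{h}{512\,r}.$$

By Markov's inequality, except with probability at most $1/32$,

$$0\le\rho_p\le\frac h{8r}\qquad\text{and}\qquad0\le\rho_q\le\frac h{8r}.\tag{3.5}$$

*The dominant index is returned.* With probability at least $15/16$, both (3.4) and (3.5) hold. Assume that they do. By (3.4),

$$|\lambda\cdot q-j\,\lambda\cdot p|\le\sum_{i\ne j}|i-j|\,\lambda_ip_i\le\frac{r^2}{\kappa}\lambda_jp_j\le\tfrac14\,\lambda\cdot p .$$

Using (3.5) and $h\le\Delta_p$,

$$|\Delta_q-j\Delta_p|\le\tfrac14(\Delta_p+\rho_p)+|j\rho_p-\rho_q|\le\left(\tfrac9{32}+\tfrac18\right)\Delta_p<\tfrac12\Delta_p .$$

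So the procedure returns $j$.

*This index is almost blocking.* By (3.4), $\lambda_jW\ge\lambda_jp_j\ge\max_i\lambda_i\ge1/r$. Since $b+\delta_j1_j\in Y$, the value $\varphi(-\delta_j1_j)$ is non-negative. Then (3.3) at $u=-\delta_j1_j$, together with (3.2), gives

$$\lambda_j\delta_j\le\varphi(v)-\lambda\cdot v\le\max_iv_i<hN .$$

Hence $\delta_j<rWhN=\eta$. ∎

The correctness of the algorithm does not depend on the success of the probes.

**Proposition 4:** *For every outcome of its random choices, Algorithm 1 stops after $O(m^2)$ sub-problems and returns a max-min fair solution.*

*Proof.* Call the part of the run from one execution of Step 1 to the next, or to the end, a *phase*. The vector $b$ always lies in $Y$ and is constant on $R$. It is changed only at the end of a phase, so the numbers $\delta_j$ are fixed within a phase.

At the start of a phase $\operatorname{val}(R,b)=0$, so $R$ contains a blocking index by Proposition 1. An index removed from $C$ is either non-blocking or is removed from $R$ as well. Step 3 returns to Step 2 exactly when $R$ still contains a blocking index. Consequently $C$ contains a blocking index whenever Step 2 begins, and Proposition 3 applies to every probe.

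Each execution of Step 2 shrinks $C$. A phase therefore solves $O(m)$ sub-problems, and it removes from $R$ precisely the indices that were blocking at its start. There are at most $m$ phases.

Let $i_1,\dots,i_m$ be the order of removal from $R$, and let $b^*$ be the final vector. It is non-decreasing in this order. When $i_t$ was removed, the current vector $b$ agreed with $b^*$ on $i_1,\dots,i_t$ and was equal to $b^*_{i_t}$ elsewhere. A vector $y\in Y$ satisfying (3.1) for $b^*$ would dominate $b+\varepsilon1_{i_t}$ for some $\varepsilon>0$, although $i_t$ was blocking.

By Proposition 2, $b^*$ is thus the unique max-min fair vector of $Y$. The returned $x$ satisfies $f(x)\ge b^*$ and $f(x)\in Y$, so $f(x)=b^*$. As $f(X)\subseteq Y$, this vector is max-min fair in $f(X)$. ∎

The main result can now be established.

**Proposition 5:** *On every instance satisfying Assumption A, Algorithm 1 finds an exact max-min fair solution and solves at most $16m$ elementary sub-problems in expectation. It uses only their optimal values and one optimal solution of the last of them.*

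*Proof.* Only the count remains to be proved. Condition on the run up to the start of a phase, and let $s\ge1$ be the number of blocking indices in $R$.

Let $k^*$ be the last value of $k$ in Step 1. By Proposition 1, the loop ends exactly when $S$ contains no blocking index. In trial $k$ this has probability at least $(k/(k+1))^s$. This quantity exceeds $1/e$ when $k\ge s$, and it is always at least $1/2$ when $s=1$. Hence $\mathbb E\,k^*\le2$ for $s=1$, and $\mathbb E\,k^*\le s-1+e$ for $s\ge2$. In both cases

$$\mathbb E\,k^*\le2s.\tag{3.6}$$

Let $L=\{j\in R:\delta_j<\eta\}$. List the non-blocking indices of $R$ in a fixed order of non-decreasing $\delta_j$. The event $k^*=k$ depends only on the draws made for the blocking indices. Given this event with $k<m$, the listed indices therefore belong to the final set $S$ independently with probability $1/(k+1)$.

By Proposition 1, $\eta\le\delta_j$ for all $j\in S$. So every non-blocking member of $L$ lies in the longest initial segment of the list that misses $S$; if $S$ is empty, this segment is the whole list. Its expected length is at most

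$$\sum_{t\ge1}\Big(\frac k{k+1}\Big)^t=k .$$

For $k=m$ the same bound holds trivially. With (3.6), this gives

$$\mathbb E\,|L|\le s+\mathbb E\,k^*\le3s .$$

By Proposition 3, each execution of Step 2 removes a member of $L$ from $C$ with probability at least $15/16$, whatever happened earlier. No index is removed twice in a phase. If $n$ is the number of executions of Step 2 in the phase, then $\frac{15}{16}\mathbb E\,n\le\mathbb E\,|L|$, and so $\mathbb E\,n\le3.2\,s$.

Each execution solves four sub-problems. Steps 1 and 2 of the phase thus cost at most $2s+12.8\,s=14.8\,s$ in expectation. In every run, the numbers $s$ of all phases add up to $m$. Steps 0 and 3 solve $m$ sub-problems in total. The expected total is therefore at most $15.8\,m$. ∎

**Proposition 6:** *Algorithm 2 finds a max-min fair solution with at most $m\lceil\log_2m\rceil+1$ elementary sub-problems.*

*Proof.* By Proposition 1, the set $S$ in Step 2 always contains a blocking index. The last remaining index is blocking after the last execution of Step 1. Correctness follows as in Proposition 4. The number of sub-problems is at most

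$$m+\sum_{r=1}^m\lceil\log_2r\rceil=m+m\lceil\log_2m\rceil-2^{\lceil\log_2m\rceil}+1\le m\lceil\log_2m\rceil+1.\qquad∎$$

## 4. LOWER BOUNDS

In this section an algorithm knows $m$ and learns about the instance only from the solver, which may return any optimal solution. In particular, no bound on the length of the numerical data is given. Algorithms 1 and 2 and the algorithm of Reference [1] are of this kind. Both proofs build the instance while answering the queries, in the manner of the resisting oracles of Nemirovski and Yudin [17]. In all instances $f$ is the identity.

For a sequence $D$ of distinct indices, let $y_D$ list the corresponding entries of $y$ in that order, and put

$$H(D,b)=\{y\in\mathbb R^m:\ y_D\le_{\rm lex}b_D\}.$$

This set is convex and down-closed. Proposition 2 has the following consequence.

(∗) *If $b$ is non-decreasing along $D$, its other entries are at least as large as those in $D$, and $b\in Z\subseteq H(D,b)$, then every max-min fair vector of $Z$ agrees with $b$ on $D$.*

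The first bound shows that Algorithm 1 cannot be derandomised. It allows weighted sub-problems, namely maximising $\gamma$ subject to $f(x)\ge l+\gamma d$ and $x\in X$, for any non-zero $d\ge0$. The elementary sub-problems are those with $d=1_S$.

**Proposition 7:** *Every deterministic algorithm that solves all instances satisfying Assumption A needs, in the worst case, at least*

$$m\log_2m-m\log_2\log_2m-O(m)$$

*weighted sub-problems. This holds even if $X$ is a polyhedron, $f$ is the identity, and the solver returns an optimal solution with each value.*

*Proof.* The sets $X$ will be down-closed. A query then asks for the last point of $X$ on the line $\ell(t)=l+td$. The solver returns this very point, so the solution reveals nothing beyond the value.

Write $\operatorname{hull}(Z)=\operatorname{conv}(Z)-\mathbb R^m_+$. The hull of a non-empty finite set is a polyhedron satisfying Assumption A. Let $m\ge2$ and $s=\lceil\log_2m\rceil$. The adversary maintains:

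- a sequence $D$ of distinct indices, with $R=I\setminus D$;
- a vector $b$ that equals some constant $\beta$ on $R$, and is non-decreasing and at most $\beta$ along $D$;
- the hull $K$ of a finite set;
- an intersection $Q$ of finitely many closed half-spaces with non-negative normals;
- a non-empty family $\mathcal V$ of $s$-element subsets of $R$.

For $B\in\mathcal V$, let $H_B=H((D,B),b)$, where $B$ is listed in increasing order after $D$. Three invariants are kept:

1. $b$ lies in $K$ and in the interior of $Q$.
2. $K\subseteq Q\cap H_B$ for every $B\in\mathcal V$.
3. For every $B\in\mathcal V$, all answers given so far are correct for every down-closed $X$ with $K\subseteq X\subseteq Q\cap H_B$.

Initially $D$ is empty, $b=0$, $K=-\mathbb R^m_+$, $Q=\mathbb R^m$, and $\mathcal V$ consists of all $s$-element subsets of $I$.

*Answering a query.* Suppose that the line misses $K$. Disjoint polyhedra can be strictly separated, so some half-space contains $K$ in its interior and misses the line. Its normal is non-negative because $K$ is down-closed. Intersect $Q$ with it and answer 'infeasible'.

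Otherwise let $t_0=\max\{t:\ell(t)\in K\}$ and

$$\mathcal F=\{B\in\mathcal V:\ \ell(t)\notin Q\cap H_B\text{ for all }t>t_0\}.$$

If $|\mathcal F|\ge|\mathcal V|/2$, replace $\mathcal V$ by $\mathcal F$ and answer $t_0$.

If $|\mathcal F|<|\mathcal V|/2$, replace $\mathcal V$ by $\mathcal V\setminus\mathcal F$. The sets $Q\cap H_B$ are down-closed and finite in number, so a single $t_1>t_0$ satisfies $\ell(t_1)\in Q\cap H_B$ for all remaining $B$. The line leaves the polyhedron $K$ at $t_0$. Hence some defining inequality $\mu\cdot y\le c$ of $K$ is tight at $\ell(t_0)$ and has $\mu\cdot d>0$; again $\mu\ge0$. Replace $K$ by $\operatorname{hull}(K\cup\{\ell(t_1)\})$, add the inequality $\mu\cdot y\le\mu\cdot\ell(t_1)$ to $Q$, and answer $t_1$. The new inequality holds on the new $K$, and it is strict at $b$ because $\mu\cdot b\le c<\mu\cdot\ell(t_1)$.

In each case the invariants are preserved, and at least half of $\mathcal V$ survives.

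*Opening a new level.* Suppose that $\mathcal V$ contains two different sets $B$ and $B'$. Let $j$ be the smallest index in $B'\setminus B$. Choose $\varepsilon>0$ so small that $b'=b+\varepsilon1_{R\setminus B}$ lies in the interior of $Q$. Put

$$D'=(D,B,j),\qquad K'=\operatorname{hull}(K\cup\{b'\}).$$

Every $y\in K$ satisfies $y_{D'}<_{\rm lex}b'_{D'}$. Indeed, since $y\in H_B$, the only case to check is that $y$ agrees with $b$ on $D$ and on $B$. All elements of $B'$ before $j$ lie in $B$, so $y\in H_{B'}$ then gives $y_j\le\beta<b'_j$.

It follows that, for every $B''\subseteq I\setminus D'$, including the empty set,

$$K\subseteq K'\subseteq Q\cap H((D',B''),b')\subseteq Q\cap H_B .\tag{4.1}$$

This has two consequences. First, the adversary may continue with $D'$, $b'$, $K'$, $Q$ and the family of *all* $s$-element subsets of $I\setminus D'$, provided that enough indices remain. Only $s+1$ indices have been used up.

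Second, the algorithm cannot stop while $|\mathcal V|\ge2$. By (4.1), the instance $X=K'$ is consistent with all answers, and by (∗) its max-min fair vector has the entry $\beta+\varepsilon$ at $j$. Exchanging the roles of $B$ and $B'$ gives another consistent instance. Its max-min fair vector has the entry $\beta$ at $j$, because $j\in B'$.

*Counting.* A level that starts with $|R|=r\ge s+1$ keeps $|\mathcal V|\ge2$ through $\lceil\log_2\binom rs\rceil-1$ queries. The adversary answers that many and then opens a new level. In this way it plays $n=\lfloor m/(s+1)\rfloor$ levels. In the $i$-th level from the end, $r\ge i(s+1)$, and hence $\binom rs\ge(r/s)^s\ge i^s$. The number of queries is therefore at least

$$s\log_2(n!)-n\ \ge\ sn\log_2(n/e)-n .$$

Here $sn=m-O(m/\log m)$ and $\log_2(n/e)=\log_2m-\log_2\log_2m-O(1)$, which gives the stated bound. ∎

Upper bounds or fixed values for individual outcomes do not help against this adversary. On a down-closed set, an additional constraint $y\le u$ only truncates the line $\ell$, and its effect can be computed from the answer without it. Thus the bound also covers the sub-problems exactly as they are written in Reference [1].

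For the last bound, a *general sub-problem* maximises $g(f(x))$ over $X$, where $g:\mathbb R^m\to\mathbb R\cup\{-\infty\}$ is any upper semicontinuous function. The value $-\infty$ encodes constraints, and a sub-problem with optimal value $-\infty$ is infeasible. Concavity of $g$ is not required. The elementary sub-problems and those of References [3, 7] that maximise sums of smallest outcomes are special cases. In one *round*, an algorithm may submit any finite number of general sub-problems at once. Random choices are taken from discrete distributions.

**Proposition 8:** *Consider algorithms that use general sub-problems and always find the max-min fair vector of a polytope $X\subseteq[0,1]^m$. A deterministic algorithm needs at least $m$ rounds in the worst case. For a randomised algorithm and any $\xi>0$, there are a polytope and a solver for which at least $m$ rounds are used with probability at least $1-\xi$.*

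*Proof.* Write $H_k(b)=H((1,\dots,k),b)$. After $k\le m-1$ rounds, the adversary holds polytopes $K\subseteq O$, a number $\varepsilon>0$, and a point $b\in K$ with $b_1\le\dots\le b_{k+1}=\dots=b_m$. They satisfy three conditions:

1. $b+\{0\}^k\times[0,\varepsilon]^{m-k}\subseteq O\subseteq H_k(b)$.
2. No other point of $K$ agrees with $b$ in the first $k$ entries.
3. Every solution returned so far lies in $K$ and is optimal over $O$, and every sub-problem declared infeasible is infeasible over $O$.

For $k=0$, take $b=0$, $K=\{0\}$, $O=[0,1]^m$ and $\varepsilon=1$.

Let $k\le m-2$, and let $\mathcal G$ be the finite set of objectives in the next round. For $0<t<\varepsilon$ and $g\in\mathcal G$, put

$$b^t=b+t1_{\{k+1,\dots,m\}},\qquad O_t=O\cap H_{k+1}(b^t),\qquad\omega_g(t)=\sup_{O_t}g .$$

Each $\omega_g$ is non-decreasing, so it has only countably many jumps. Fix $t$ such that $\omega_g(t)=\sup_{t'<t}\omega_g(t')$ for all $g\in\mathcal G$.

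Call a point of $O_t$ *low* if its first $k+1$ entries are lexicographically smaller than those of $b^t$. All points of $K$ are low by conditions 1 and 2, and so are all points of $O_{t'}$ with $t'<t$. A convex combination of points of $O_t$ is low whenever it gives positive weight to a low point.

For $0\le\tau\le\varepsilon-t$, put

$$K_\tau=\operatorname{conv}\Big(K\cup\big(b^t+\{0\}^{k+1}\times[0,\tau]^{m-k-1}\big)\Big)\subseteq O_t .$$

These compact sets decrease to $K_0$ as $\tau\downarrow0$. By upper semicontinuity, $\max_{K_\tau}g$ tends to $\max_{K_0}g$.

Let $\mathcal G'$ consist of those $g\in\mathcal G$ with $\max_{K_0}g<\omega_g(t)$. By the choice of $t$, each $g\in\mathcal G'$ has a low point $z_g$ with $g(z_g)>\max_{K_0}g$. Fix $\tau>0$ so small that $g(z_g)>\max_{K_\tau}g$ for all $g\in\mathcal G'$, and put

$$O'=\operatorname{conv}\big(K_\tau\cup\{z_g:g\in\mathcal G'\}\big)\subseteq O_t .$$

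For $g\notin\mathcal G'$, answer according to $K_0$. This answer is valid over $O_t$, and hence over $O'$. For $g\in\mathcal G'$, return a maximiser $y_g$ over $O'$. It does not lie in $K_\tau$, so it gives positive weight to one of the added low points and is itself low.

Put $K'=\operatorname{conv}(K_0\cup\{y_g:g\in\mathcal G'\})$. This polytope is generated by $b^t$ and low points. Hence $K'$, $O'$, $b^t$ and $\tau$ satisfy the three conditions for $k+1$.

After $m-1$ rounds, both $X=K$ and $X=O$ are consistent with all answers. By (∗) and condition 2, the max-min fair vector of $K$ is $b$. But $b$ is not max-min fair in $O$, which contains $b+\varepsilon1_m$. So a deterministic algorithm cannot have stopped.

For a randomised algorithm, follow in each round a finite set of outcomes of its random choices, discarding probability at most $\xi/m$. Submit the sub-problems of all the retained runs to the adversary as a single round. After $m-1$ rounds, the retained runs have total probability at least $1-\xi$, and each of them is the same on $K$ and on $O$. None of them can have stopped. ∎

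In particular, the $m$ programmes of the ordered-outcome method [3, 7] cannot be reduced in number in this model, and Proposition 5 is optimal up to its constant.

The results concern the number of exactly solved sub-problems, and no claim is made about floating-point solvers. The perturbations used by the probe are integer multiples of $h=\eta\,2^{-O(\log^2m)}$, so they need only polylogarithmically many bits relative to $\eta$. The constants have not been tuned, however, and the bound for Algorithm 2 is the smaller one for $m\le2^{15}$. Finally, the probe uses lower bounds $l_j$ that vary within $S$. Whether a linear expected bound is possible when $l$ must be constant on $S$ is left open.
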